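# Horn's inequalities and the prices of multiple exercise options

Claude

*Autonomous unpublished manuscript*

### Abstract

We determine which prices can occur together for multiple exercise options on two payoffs and on their sum, in discrete time with at most one exercise per date. In every model the three lists of marginal values are the spectra of Hermitian matrices $A$, $B$ and $A+B$, so they satisfy all of Horn's inequalities. Conversely, every such triple of spectra comes from some model if and only if there are at most eleven exercise dates. For a sum of three or more payoffs the threshold is seven. With two payoffs and twelve dates exactly two further inequalities are needed. If long positions can be exercised in fractions, each valid inequality is enforced by a model-free hedge.

## 1 Introduction

A basic problem in quoting a family of derivatives is to decide whether the quotes are consistent with one another. For swing contracts or chooser flexible caps on a single payoff, the price has to be concave in the number of exercise rights. The problem is harder when options on two payoffs are quoted together with options on their sum. Prices are then subadditive in the payoff, but this is only the first of many constraints.

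The valuation of such options in a given model is well developed [4], [5], [16], [18]. Meinshausen and Hambly [16] found a dual formula for the marginal value of the $n$-th right: delete $n-1$ dates chosen by stopping times, maximise the payoff less a martingale over the other dates, and minimise the expected result. This resembles the Courant–Fischer formula for the $n$-th eigenvalue of a matrix. It leads us to ask whether marginal values behave like eigenvalues when payoffs are added.

For matrices the answer was conjectured by Horn [12] and proved in [14], [15]; see the survey [8]. The faces and extreme rays of the resulting cone are studied in [3], [6]. The same inequalities govern weighted paths in planar networks [1]. Recently [17] characterised Horn's cones by four axioms, two of which are convexity and closure under direct sums. We know of no earlier connection with optimal stopping.

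We show that dynamic programming uses convexity and a restricted form of direct sum, in which one dimension is added at a time. Horn's inequalities for marginal values follow quickly. Our main work is on the converse. The restricted operation generates the whole of Horn's cone up to dimension eleven, and never does so from twelve onwards. We find the complete list of inequalities for twelve dates. We also give inequalities for longer contracts, showing that the discrepancy grows linearly with the number of dates.

We first fix the notation and recall the matrix results that we need. Section 3 states the theorems and Section 4 gives three examples. The proofs occupy the remaining sections.

## 2 Preliminaries

A *model* is a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\}_{t=0}^T,\mathbb P)$, with $\mathcal F_0$ trivial, carrying some *payoffs*. These are integrable adapted real processes on the exercise dates $1,\dots,T$, expressed in discounted units. We write $\mathbb E_t$ for expectation given $\mathcal F_t$.

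**Definition 2.1 (Marginal values)** *The value of $n$ rights on the payoff $Z$ is*
$$V^n(Z)=\sup\mathbb E[Z_{\tau_n}+\dots+Z_{\tau_1}],$$
*over stopping times $1\le\tau_n<\dots<\tau_1\le T$, with $V^0=0$. The list of marginal values $\lambda(Z)\in\mathbb R^T$ has entries $\lambda_n(Z)=V^n(Z)-V^{n-1}(Z)$.*

We write $x\oplus y$ for the entries of $x$ and $y$ together, in non-increasing order. The next recursion is known from sequential assignment [7], [13]; compare [16, Section 5].

**Lemma 2.2** *Let $Q_T$ be the empty list and $Q_{t-1}=\mathbb E_{t-1}[Z_t\oplus Q_t]$. Then $\lambda(Z)=Q_0$.*

*Proof.* Suppose that, for each $n$, the continuation value at time $t$ with $n$ rights is the sum of the first $n$ entries of the non-increasing list $Q_t$. The better of exercise and continuation is then worth the sum of the first $n$ entries of $Z_t\oplus Q_t$. The claim follows by backward induction, which also gives an optimal policy. □

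Thus $\lambda(Z)$ is non-increasing, and $\lambda(-Z)$ is obtained from it by changing signs and reversing the order. We denote this reflection by a star. A sum of $m-1$ payoffs can therefore be treated symmetrically by taking its negative as an $m$-th payoff.

**Definition 2.3** *Fix $m\ge3$. The set $\mathcal S_T$ consists of the tuples $(\lambda(Z^1),\dots,\lambda(Z^m))$ with $\sum_jZ^j=0$, over all models. The set $\mathcal H_T$ consists of the tuples of spectra, in non-increasing order, of $T\times T$ Hermitian matrices with $\sum_jA_j=0$.*

For two payoffs we write $\alpha=\lambda(X)$, $\beta=\lambda(Y)$, $\gamma=\lambda(X+Y)$, and $\alpha_I=\sum_{i\in I}\alpha_i$. We use three published facts.

**(H1)** The set $\mathcal H_T$ is a polyhedral convex cone. Non-increasing lists $\alpha,\beta,\gamma$ are the spectra of some $A,B,A+B$ if and only if they satisfy *Horn's conditions*. These are $\sum\gamma_i=\sum\alpha_i+\sum\beta_i$, and $\gamma_K\le\alpha_I+\beta_J$ whenever $I,J,K$ have the same size $r<T$ and the Littlewood–Richardson coefficient of the associated partitions is positive. The partition associated with $I$ is $(i_r-r,\dots,i_1-1)$. See [8], [14], [15].

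For an $r$-element set $I\subset\{1,\dots,T\}$, let $\nu(I)$ be the partition whose parts count, for each $i\in I$, the larger indices outside $I$. Let $\sigma_\nu$ denote the Schubert class in the Grassmannian of $r$-planes in $\mathbb C^T$.

**(H2)** If $\prod_j\sigma_{\nu(I_j)}\ne0$, then $\sum_j\lambda^j_{I_j}\le0$ on $\mathcal H_T$ [9, Theorem 3].

**(H3)** This product is non-zero if and only if there are $r\times r$ Hermitian matrices with spectra $\nu(I_j)$ whose sum is at most $(T-r)\,\mathrm{Id}$. This is the saturation theorem [15] combined with [9, Theorem 3 and Proposition 2]. The latter allow us to take the sum to have integer spectrum.

## 3 The constraints on marginal values

Our first theorem compares the two sets. Its proof is in Section 5.

**Theorem 3.1** *For all $T$ and $m$, the set $\mathcal S_T$ is a polyhedral convex cone contained in $\mathcal H_T$, and each of its points comes from a finite model. For $m=3$ the two cones are equal if and only if $T\le11$. For $m\ge4$ they are equal if and only if $T\le7$.*

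**Remark 3.2** Adding a martingale null at zero to $X$ or $Y$ changes none of the three lists. The martingale part of the Snell envelope of $-X$ can be used in this way to make $X\ge\alpha_T$, and likewise for $Y$. Requiring non-negative payoffs therefore adds only the conditions $\alpha_T,\beta_T\ge0$. For such payoffs it makes no difference whether rights may be left unused.

### 3.1 Beyond the threshold

For $h\ge1$ let $\alpha[i]=\alpha_{(i-1)h+1}+\dots+\alpha_{ih}$, the marginal value of the $i$-th bundle of $h$ rights.

**Theorem 3.3** *If $T\ge12h$, then in every model*
$$\sum_{i\in\{4,5,8,9,12\}}\gamma[i]\;\le\sum_{i\in\{1,4,5,8,9\}}\big(\alpha[i]+\beta[i]\big).\tag{1}$$
*If $T\ge8h$, and three payoffs and their sum have lists $\alpha^1,\alpha^2,\alpha^3$ and $\gamma$, then*
$$\sum_{i\in\{4,5,8\}}\gamma[i]\;\le\;\sum_{j=1}^3\ \sum_{i\in\{1,4,5\}}\alpha^j[i].\tag{2}$$
*For these $T$, each inequality is violated, by the amount $h$, by Hermitian matrices with all spectra in $[0,5]$.*

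In particular, for $m=3$ some point of $\mathcal H_T$ with entries in $[-5,5]$ is at $\ell^1$ distance at least $\lfloor T/12\rfloor$ from $\mathcal S_T$. The gap does not close when it is measured per exercise date.

For a year of monthly exercise dates we have the complete answer.

**Theorem 3.4** *Let $T=12$, $I=\{1,4,5,8,9\}$ and $K=\{4,5,8,9,12\}$. Non-increasing lists $\alpha,\beta,\gamma$ are the marginal values of $X,Y,X+Y$ in some model if and only if they satisfy Horn's conditions and*
$$\gamma_K\le\alpha_I+\beta_I,\qquad\alpha_K+\beta_K\le\gamma_I.\tag{3}$$
*Neither inequality in (3) can be omitted.*

These results are proved in Sections 6 and 7. We do not have a complete explicit list of inequalities for two payoffs when $T\ge13$.

### 3.2 Hedging

Consider a static portfolio of long and short positions in the $3T$ contracts on $X$, $Y$ and $X+Y$. At each date the trader first sees which short contracts are exercised. The trader then exercises a fraction in $[0,1]$ of each long contract, and over all dates these fractions must add up to its number of rights. We call the portfolio *offsettable* if the trader can always make the net deliveries of both $X$ and $Y$ zero at every date.

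**Proposition 3.5** *A portfolio is offsettable if and only if its value is non-negative in every model. A set of $3T$ quotes comes from a model if and only if no offsettable portfolio has negative cost.*

The proof, in Section 8, uses two ideas from the robust pricing of American options [2], [11]. Long positions are made divisible, and the exercise decisions of the counterparties are made part of the state.

## 4 Examples

### 4.1 Perturbing a payoff

Horn's conditions include those of Weyl and Lidskii. Hence, for any $T$ and any model,
$$\gamma_{i+j-1}\le\alpha_i+\beta_j\quad(i+j\le T+1),\qquad\|\gamma-\alpha\|_p\le\|\beta\|_p\quad(1\le p\le\infty).$$
The effect of a perturbation on the whole curve of marginal values is thus bounded by the curve of the perturbation itself.

### 4.2 Six dates

The inequality $\gamma_{\{2,3,6\}}\le\alpha_{\{1,3,5\}}+\beta_{\{1,3,5\}}$ of Thompson and Therianos holds for all diagonal $6\times6$ matrices [8, Section 1]. It therefore holds for deterministic payoffs, and for convex combinations of their lists. One coin toss is enough to break it, as we see by imitating Buch's matrices in [8, Example 3].

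Let $(X,Y)$ take the values $(1,2),(2,1),(0,1),(1,0)$ on the first four dates. A fair coin, tossed at date five, decides whether the last two values are $(2,2),(0,0)$ or $(2,0),(0,2)$. Lemma 2.2 gives $\alpha=\beta=(2,2,1,1,0,0)$ and $\gamma=(3,3,3,1,1,1)$. The two sides of the inequality are 7 and 6.

### 4.3 Twelve dates

The marginal values of the following quotes satisfy Horn's conditions, as shown in Section 6.

| rights | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| on $X$, and on $Y$ | 4 | 8 | 12 | 14 | 16 | 18 | 20 | 20 | 20 | 20 | 20 | 20 |
| on $X+Y$ | 5 | 10 | 15 | 20 | 25 | 28 | 31 | 34 | 37 | 38 | 39 | 40 |

On each of $X$ and $Y$, buy the contracts with 1, 5 and 9 rights and sell those with 3 and 7. On $X+Y$, buy those with 3, 7 and 11 rights and sell those with 5, 9 and 12. The cost is $8+8-17=-1$. By (1) and Proposition 3.5 the portfolio is offsettable, so it is an arbitrage.

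## 5 The proof of Theorem 3.1

We apply $\oplus$ to $m$-tuples componentwise. Note that $\mathcal S_1=\mathcal H_1=\{z\in\mathbb R^m:\sum_jz^j=0\}$.

**Lemma 5.1** *We have $\mathcal S_T=\operatorname{conv}(\mathcal S_{T-1}\oplus\mathcal S_1)$. This is a polyhedral cone, and finite models suffice.*

*Proof.* Define sets $\mathcal K_T$ by this recursion, with $\mathcal K_1=\mathcal S_1$. Once the positions of the $z^j$ are fixed, $(\mu,z)\mapsto\mu\oplus z$ is a linear map on a polyhedral cone. There are finitely many choices of position, so by induction $\mathcal K_T$ is a polyhedral cone.

Closed convex sets are preserved by conditional expectation. Lemma 2.2 therefore gives $\mathcal S_T\subset\mathcal K_T$.

Conversely, take a finite convex combination of points $\mu_s\oplus z_s$. Reveal the index $s$ at date one, with the given probabilities, pay $z_s$, and continue with a finite model for $\mu_s$. □

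Direct sums of matrices show that $\mathcal H_{T-1}\oplus\mathcal H_1\subset\mathcal H_T$. As $\mathcal H_T$ is convex, induction gives $\mathcal S_T\subset\mathcal H_T$.

For the converse we study extreme rays. Both cones are invariant under the space $\mathcal L$ of shifts $\lambda^j\mapsto\lambda^j+c_j$ with $\sum c_j=0$. We count faces and their dimensions modulo $\mathcal L$, so that $\mathcal H_T$ is pointed.

A tuple of Hermitian matrices is a direct sum of irreducible *blocks*. In a block of dimension at least two, at least three of the matrices are non-scalar, since otherwise they would all commute. We also use the fact that two orthogonal projections can act irreducibly only in dimension at most two [10].

**Lemma 5.2** *There are $2\times2$ Hermitian matrices with eigenvalues $b_j^+\ge b_j^-$ and sum at most $c\,\mathrm{Id}$ if and only if*
$$\sum_j(b_j^++b_j^-)\le2c,\qquad b_j^++\sum_{i\ne j}b_i^-\le c\quad\text{for all }j.$$
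*Three such matrices can have scalar sum if and only if the gaps $b_j^+-b_j^-$ satisfy the triangle inequalities. They are then irreducible exactly when these inequalities are strict.*

*Proof.* The traceless parts correspond to vectors in $\mathbb R^3$ of lengths $g_j=(b_j^+-b_j^-)/2$. The least possible length of their sum is $\max\{0,\,2\max_jg_j-\sum_jg_j\}$. The matrices commute exactly when the vectors are collinear. □

Given $\lambda\in\mathcal H_T$, number the $p_j$ distinct values of $\lambda^j$ upwards from zero and call these numbers *levels*. Put $d=\sum_j(p_j-1)$.

A *type* of rank $r$ is an $m$-tuple of multisets, each containing $r$ levels. We identify types with their vectors of multiplicities. Every block has a type, given by its eigenvalues. For an array $x=(x_{j,\ell})$, let $\langle U,x\rangle$ be the sum of $x_{j,\ell}$ over all entries of the type $U$.

The following count is a matrix form of the description of faces by stable decompositions in [6].

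**Lemma 5.3** *Let $\lambda$ be in the relative interior of an $s$-dimensional face of $\mathcal H_T$. Any matrices with spectra $\lambda$ have at least $d+1-s$ linearly independent block types.*

*Proof.* For a block $(A_j)$, the map $(K_j)\mapsto\sum_je^{K_j}A_je^{-K_j}$ on skew-Hermitian matrices has differential $\sum_j[K_j,A_j]$ at zero. A Hermitian matrix orthogonal to the image commutes with every $A_j$, and so is scalar. The differential is thus onto the traceless Hermitian matrices. By the implicit function theorem, the block can be adjusted to any small change of its eigenvalues that keeps the total trace zero.

Now let $x$ be a small change of the distinct values of $\lambda$, with $\langle U,x\rangle=0$ for each block type $U$. Then $\lambda\pm x\in\mathcal H_T$. Hence $x$ lies in the span of the face, which has dimension $s+m-1$ when $\mathcal L$ is included. The rank of the types is therefore at least $\sum_jp_j-(s+m-1)=d+1-s$. □

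For $m=3$, consider the rank two types
$$F_3=(02,\,02,\,01),\qquad G_3=(01,\,01,\,12).$$
Define $F_1,F_2,G_1,G_2$ by moving the exceptional component. Each has level sum 5, and its gaps satisfy the strict triangle inequalities. So each is realised by matrices whose eigenvalues are its levels and whose sum is $\frac52\mathrm{Id}$. The direct sum of all six gives, after a shift, a point $\rho\in\mathcal H_{12}$ with
$$\rho^1=\rho^2=\rho^3=(2,2,2,1,1,1,1,0,0,0,0,0)-\tfrac56.$$

**Proposition 5.4** *Let $m=3$ and $2\le T\le12$, or $m\ge4$ and $2\le T\le7$. Every extreme ray of $\mathcal H_T$ lies in $\mathcal H_{T-1}\oplus\mathcal H_1$, except possibly $\rho$ and $\rho^*$ when $T=12$.*

*Proof.* Suppose that matrices representing an extreme ray have no block of dimension one. By Lemma 5.3 they have at least $d$ independent types, so $2d\le T$. At least three of the $p_j$ exceed one. If $T\le7$, these are exactly $(2,2,2)$ and the scalar matrices can be shifted to zero. It is therefore enough to consider the following cases for $(p_1,p_2,p_3)$, up to order.

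*Case $(2,2,p)$.* All blocks have dimension two. A type is determined by a pair of distinct eigenvalues of the third matrix, and the trace fixes their sum. There are at most $p/2<d$ such pairs.

*Case $(2,3,3)$.* Here $d=5$. A two-dimensional type is determined by the eigenvalues it omits in the last two components. Their sum is fixed, so there are at most three such types. A three-dimensional block has simple spectrum in the last two components, as it is not generated by two projections. The trace then determines its type. Five types therefore need $T\ge2+2+2+3+4=13$.

*Case $(2,3,4)$.* Here $d=6$, so all blocks have dimension two. The three pairs in the second component prescribe three different sums for pairs in the third. Among four distinct numbers at most one sum is attained by two pairs. Hence there are at most four types.

*Case $(3,3,3)$.* Now $T=12$ and there are six two-dimensional blocks of independent types. Describe each by the triple $(a,b,c)$ of eigenvalues that it omits. The sum $a+b+c$ is constant, so two triples agree in at most one place.

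Suppose first that every eigenvalue is omitted exactly twice. The pairs $(a,b)$ then form a hexagon in the complete bipartite graph on the values of $a$ and $b$. Alternate edges give two sets of three triples, each using every $a$ and every $b$ once. The two sets consequently have the same sum of $c$-values. A split of the form $\{c,c,c'\}$, $\{c',c'',c''\}$ would force $c=c''$, so each set also uses every $c$ once. The types are then dependent, a contradiction.

We may thus assume that one value of $c$ is omitted three times. The values of $b$ are then a reflection of the values of $a$. Another value of $c$ is omitted at least twice, so a non-zero difference between values of $a$ is repeated. After shifting and scaling, both $a$ and $b$ range over $\{0,1,2\}$.

The sum $a+b$ takes three values, one of which is 2. The block with $(a,b)=(0,2)$ has gaps 1 and 1 in its first two components. By the strict triangle inequality the other two values of $a+b$ differ by 1. The three values are therefore $\{2,3,4\}$ or $\{0,1,2\}$. Each choice allows exactly six triples, and they give $\rho$ and $\rho^*$ respectively. □

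If $\mathcal S_{T-1}=\mathcal H_{T-1}$, then $\mathcal H_{T-1}\oplus\mathcal H_1\subset\mathcal S_T$ by Lemma 5.1. Induction and Proposition 5.4 give equality of the cones in the stated ranges.

Outside these ranges, strict inclusion for $m=3,4$ follows from Theorem 3.3. For $m\ge5$, add zero matrices to the example for $m=4$. By Weyl's inequalities, a payoff whose marginal values all vanish can be absorbed into another without changing its list. A model for the enlarged example would thus give one for $m=4$. This completes the proof. □

## 6 Proof of Theorem 3.3

The idea is to decide at each date whether the current payoff should be counted in the inequality. Either decision brings us closer to an inequality that holds for matrices.

Let $W,W'$ be types of ranks $r,r'$, and put $T=r+r'$. In component $j$, list the entries of both types by decreasing level. At equal levels put those of $W'$ first. Let $I_j$ be the set of positions occupied by $W$, and define
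$$f_{W,W'}(\lambda)=\sum_j\lambda^j_{I_j}.$$
We call $(W,W')$ *compatible* if $\prod_j\sigma_{\nu(I_j)}\ne0$. In that case $f_{W,W'}\le0$ on $\mathcal H_T$ by (H2), and hence on $\mathcal S_T$.

An entry of $W$ at level $\ell$ contributes to $\nu(I_j)$ the number of entries of $W'$ below level $\ell$. By (H3) and direct sums, compatibility with a fixed $W'$ is preserved when types $W$ are added.

Grassmann duality transposes the partitions. It gives the same criterion with matrices of size $r'$ and bound $r$, where an entry of $W'$ contributes the number of entries of $W$ above its level. So compatibility is also additive in $W'$. This additivity is familiar from quiver representations [6].

We use the following data. A rank one type $e$ is a vector of levels, and $|e|$ denotes their sum.

For $m=3$, let $R$ have $0001122$ in each component and let $R'$ have $00112$. Let $\mathcal A$ be the set of sums of the types $F_i$ and $F_i+G_i$. Let $\mathcal B$ be the set of sums of the types $G_i$ and $F_i+G_i$. Empty sums are allowed. Put $\theta=3$. For $\{i,j,k\}=\{1,2,3\}$, counting entries gives $R+R'=\sum_i(F_i+G_i)$ and
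$$\begin{aligned}
R&=e+F_1+F_2+F_3&&\text{if }e=(1,1,1),\\
R&=e+F_i+G_i+F_k&&\text{if }(e_i,e_j,e_k)=(0,1,2),\\
R'&=e+G_j+G_k&&\text{if }(e_i,e_j,e_k)=(2,0,0),\\
R'&=e+F_i+G_i&&\text{if }(e_i,e_j,e_k)=(0,1,1).
\end{aligned}\tag{4}$$

For $m=4$ we use only the levels 0 and 1. Let $R$ have $00011$ in each component and let $R'$ have $001$. Let $F_i$ have $00$ in component $i$ and $01$ in the others, and let $\mathcal A=\mathcal B$ be the set of sums of the $F_i$. Put $\theta=2$. Then $R=e+F_i+F_j$ if $e$ has ones just at $i$ and $j$, and $R'=e+F_i$ if $e$ has a one just at $i$.

In both cases we have
$$R-e\in\mathcal A\ \text{ if }|e|=\theta,\qquad R'-e\in\mathcal B\ \text{ if }|e|=\theta-1.\tag{5}$$

**Lemma 6.1** *For $U\in\mathcal A$, $U'\in\mathcal B$ and integers $a,b\ge0$, the pairs $(U,bR'+U')$ and $(aR+U,U')$ are compatible.*

*Proof.* By additivity we may replace $U$ in the first pair, and $U'$ in the second, by a single $F_i$ or $G_i$. Lemma 5.2 then gives linear conditions on the other member of the pair, which need only be checked on generators. In what follows $i,j,k$ are distinct and we omit conditions that hold for every type.

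Let $m=3$. Write $x_j,y_j$ for the numbers of entries of $W'$ below levels 1 and 2 in component $j$. The conditions for the first pair are
$$x_i+y_j+y_k\le2r',\qquad x_1+x_2+x_3+y_i\le2r',\qquad x_i+x_j\le r'.$$
Write $v_j,u_j$ for the numbers of entries of $W$ above levels 0 and 1. The conditions for the second pair are
$$\textstyle u_i+\sum_lv_l\le2r,\qquad v_i+v_j+\sum_lu_l\le2r,\qquad v_i+u_j\le r,\qquad\sum_lu_l\le r.$$
Up to permutation the generators are as follows, and all of them satisfy the conditions.

| $W'$ | $r'$ | $x$ | $y$ | $W$ | $r$ | $u$ | $v$ |
|---|---|---|---|---|---|---|---|
| $R'$ | 5 | 2,2,2 | 4,4,4 | $R$ | 7 | 2,2,2 | 4,4,4 |
| $G_3$ | 2 | 1,1,0 | 2,2,1 | $F_3$ | 2 | 1,1,0 | 1,1,1 |
| $F_3+G_3$ | 4 | 2,2,1 | 3,3,3 | $F_3+G_3$ | 4 | 1,1,1 | 2,2,3 |

For $m=4$ the first condition is $\sum_{l\ne i}x_l\le2r'$. It holds for $R'$, where $r'=3$ and $x=(2,2,2,2)$, and for $F_4$, where $r'=2$ and $x=(1,1,1,2)$. The second conditions are $v_i+\sum_lv_l\le2r$ and $v_i+v_j\le r$. They hold for $R$, where $r=5$ and $v=(2,2,2,2)$, and for $F_4$, where $r=2$ and $v=(1,1,1,0)$. □

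**Lemma 6.2** *Let $\lambda=\mu\oplus z$ with $z\in\mathcal S_1$. Suppose that $z^j$ occupies a position of level $e_j$ in the list for $(W,W')$.*

*(i) If $e'\le e$ and $e'$ is contained in $W$, then $f_{W,W'}(\lambda)\le f_{W-e',W'}(\mu)$.*

*(ii) If $e'\ge e$ and $e'$ is contained in $W'$, then $f_{W,W'}(\lambda)\le f_{W,W'-e'}(\mu)$.*

*Proof.* Fix a component, drop its index, and let $z$ be in position $q$. Deleting a position $q'$ from the list turns $I$ into
$$I'=\{i\in I:i<q'\}\cup\{i-1:i\in I,\ i>q'\}.$$

For (i), delete the last position $q'$ of level $e'$, so that $q\le q'\in I$. Let $i_1<\dots<i_s=q'$ be the elements of $I$ in $[q,q']$. Then $\lambda_{i_1}\le z$ and $\lambda_{i_{n+1}}=\mu_{i_{n+1}-1}\le\mu_{i_n}$. Also $\lambda_i=\mu_i$ for $i<q$, and $\lambda_i=\mu_{i-1}$ for $i>q'$. Hence $\lambda_I\le z+\mu_{I'}$. Summing over the components removes $z$.

For (ii), delete the first position $q'$ of level $e'$, so that $q\ge q'\notin I$. Now $\lambda_i=\mu_i$ for $i<q'$, and $\lambda_i\le\mu_{i-1}$ for $i>q'$. Hence $\lambda_I\le\mu_{I'}$. □

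**Proposition 6.3** *If $W=aR+U$ and $W'=bR'+U'$, with $a,b,U,U'$ as in Lemma 6.1, then $f_{W,W'}\le0$ on $\mathcal S_T$.*

*Proof.* We use induction on $a+b$. If $a=0$ or $b=0$, Lemma 6.1 applies. Otherwise, by Lemma 5.1, it is enough to consider $\lambda=\mu\oplus z$ with $\mu\in\mathcal S_{T-1}$. Let $e$ be as in Lemma 6.2.

If $|e|\ge\theta$, choose $e'\le e$ with $|e'|=\theta$. By (5), $W-e'$ has the required form with $a-1$ in place of $a$, and we use Lemma 6.2(i).

If $|e|<\theta$, choose $e'\ge e$ with $|e'|=\theta-1$. Then $W'-e'$ has the required form with $b-1$ in place of $b$, and we use Lemma 6.2(ii). □

Take $(W,W')=(hR,hR')$. The entries of $W'$ occupy the bundles $1,4,5,8,9$ when $m=3$, and $1,4,5$ when $m=4$. All the entries of $\lambda$ together sum to zero, so the sum over these bundles is non-negative. As $\lambda^m=\gamma^*$, this is (1) for $T=12h$ and (2) for $T=8h$.

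Larger $T$ is reduced to these cases by repeated use of the next lemma. It keeps the leading entries of $\gamma$ and does not increase those of the other lists.

**Lemma 6.4** *For $\lambda\in\mathcal S_T$ there is $\mu\in\mathcal S_{T-1}$ such that, for all $n<T$, we have $\mu^m_n=\lambda^m_{n+1}$ and $\mu^j_n\le\lambda^j_n$ for $j<m$.*

*Proof.* The claim is empty for $T=1$ and is preserved by convex combinations. So let $\lambda=\omega\oplus z$ with $\omega\in\mathcal S_{T-1}$. If $z^m$ is a largest entry of $\lambda^m$, take $\mu=\omega$. Otherwise take $\mu=\tilde\omega\oplus z$, where $\tilde\omega\in\mathcal S_{T-2}$ is obtained from $\omega$ by induction. □

It remains to give the matrices. Take $h$ copies of each of the six blocks defining $\rho$, before the shift. Double their first two matrices and pad with zeros. With exponents denoting multiplicities, the spectra of these two matrices and their sum are
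$$\alpha=\beta=(4^{3h},2^{4h},0,\dots),\qquad\gamma=(5^{5h},3^{4h},1^{3h},0,\dots).$$
The two sides of (1) are $17h$ and $16h$.

For $m=4$, Lemma 5.2 realises each $F_i$ by matrices with sum $\frac32\mathrm{Id}$. The same construction gives $\alpha^j=(2^{3h},0,\dots)$ and $\gamma=(3^{5h},1^{3h},0,\dots)$. The two sides of (2) are $7h$ and $6h$. □

## 7 Proof of Theorem 3.4

Put $f=f_{R,R'}$ and $f^*(\lambda)=f(\lambda^*)$. The inequalities (3) say that $f\le0$ and $f^*\le0$. They hold on $\mathcal S_{12}$ by Proposition 6.3 and reflection. We have $f(\rho)=1/2$ and $f(\rho^*)=-13/2$, so neither can be omitted.

By Proposition 5.4, every extreme ray of $\mathcal H_{12}$ other than $\rho$ and $\rho^*$ lies in $\mathcal S_{12}$. Hence $\rho$ is extreme, and is the only extreme ray on which $f>0$. Each two-dimensional face through $\rho$ therefore meets $\{f=0\}$ in exactly one ray.

**Lemma 7.1** *For each two-dimensional face $\mathcal E$ through $\rho$, this ray lies in $\mathcal S_{12}$.*

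*Proof.* In this proof the levels are the nine groups of positions on which $\rho$ is constant. For an array $x\in\mathbb R^9$ put
$$\phi_i=\langle F_i,x\rangle,\qquad\psi_i=\langle G_i,x\rangle,\qquad\eta=x_{1,1}+x_{2,1}+x_{3,1}.$$
By (4) and $R+R'=\sum(F_i+G_i)$, these numbers determine $\langle e,x\rangle$ whenever $|e|$ is 2 or 3. They therefore determine $x$ modulo $\mathcal L$, and are coordinates on that seven-dimensional space. At $\rho$ we have $\phi=\psi=0$ and $\eta=1/2$.

We need three points $\xi_i\in\mathcal S_{12}$. They come from deterministic payoffs in which $(Z^i,Z^j,Z^k)$ equals $(0,0,0)$ three times, $(-2,1,1)$ five times, and each of $(-1,1,0)$ and $(-1,0,1)$ twice. At $\xi_i$ we have $\phi_i=-1$ and $\psi_i=\eta=1$, and the other coordinates vanish. Thus $f(\xi_i)=\eta+\sum_l\phi_l=0$, and we are done if $\mathcal E$ contains some $\xi_i$.

Take $\lambda$ in the relative interior of $\mathcal E$ and close to $\rho$. No choice of one eigenvalue from each component sums to zero. There are thus at most six blocks, and Lemma 5.3 shows that $d$ is 6 or 7.

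Suppose $d=6$, so that $\lambda$ is constant on each level. Apply Lemma 6.1 with $U=F_i$ or $U=F_i+G_i$, and $U'=R+R'-U$. This gives $\phi_i\le0$ and $\phi_i+\psi_i\le0$. The total trace is zero, so $\psi_i=-\phi_i$. Hence $\lambda=c\rho-\sum_i\phi_i\xi_i$, with $c>0$ and not all $\phi_i$ zero. So $\mathcal E$ contains some $\xi_i$.

Suppose now that $d=7$. Exactly one level is split into two values, say level $\ell$ of the first component. There are six blocks of dimension two, and each has level sum 5. A block cannot repeat a level in one component: the triangle inequality would make its other two level gaps equal, and its level sum even. So each block is an $F_i$ or a $G_i$. These six types are independent and sum to $R+R'$, so each occurs once.

Let $P$ be the non-empty set of blocks containing the upper of the two values. Let $a_i$ and $b_i$ be the indicators of $F_i\in P$ and $G_i\in P$. Describe a point with this pattern by the array $x$, using the lower value at the split level, and by the size $\epsilon$ of the split. The trace equations are
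$$\phi_i=-\epsilon a_i,\qquad\psi_i=-\epsilon b_i.$$
They define a plane with coordinates $(\eta,\epsilon)$. It contains $\rho$ and $\lambda$, so it is the span of $\mathcal E$. Write $\lambda_P(\epsilon)$ for its point with $\eta=1/2$. For any $P$ this point lies in $\mathcal H_{12}$ when $\epsilon\ge0$ is small, since the triangle inequalities are strict at $\rho$.

Suppose that $F_i\in P$, and that $G_i$ contains the split level but is not in $P$. Let $P'$ be obtained from $P$ by replacing $F_i$ with $G_i$. Comparing coordinates,
$$\lambda_P(\epsilon)=(1-2\epsilon)\,\lambda_{P'}\big(\epsilon/(1-2\epsilon)\big)+\epsilon\,\xi_i,$$
so $\xi_i\in\mathcal E$. We may thus assume that $a_i\le b_i$ whenever both blocks contain the split level.

In each component $f$ omits the first $n_\ell$ positions of level $\ell$, where $(n_0,n_1,n_2)=(2,2,1)$. On $\mathcal E$ it follows that
$$f=\langle R,x\rangle+\epsilon\,(|P|-n_\ell)_+=\eta-\kappa\epsilon,\qquad\kappa=\min\Big\{\sum_ia_i,\ n_\ell-\sum_ib_i\Big\}.$$
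The ray in question is spanned by the point $\zeta$ with $\epsilon=1$ and $\eta=\kappa$.

Move along the segment from $\rho$ to $\zeta$. No triangle inequality of a block can become an equality before $\zeta$. The first such point would lie in $\mathcal H_{11}\oplus\mathcal H_1\subset\mathcal S_{12}$ and have $f>0$. Hence all six blocks can still be realised at $\zeta$.

It now suffices to find a block in which one eigenvalue from each component sums to zero. That block can be made diagonal, which gives $\zeta\in\mathcal H_{11}\oplus\mathcal H_1$. We use the levels $(1,1,1)$ in $G_i$, and the levels $(e_i,e_j,e_k)=(0,1,2)$ in $G_k$. By (4) the corresponding sums at $\zeta$ are
$$s=\kappa+b_i\mathbf 1_{\{\ell=1\}},\qquad s'=\kappa-a_j+b_i+b_k\mathbf 1_{\{e_1=\ell\}}.$$

- If $\ell=2$, then $P\subset\{F_2,F_3,G_1\}$. When $G_1\in P$ we have $\kappa=0$ and $s=0$. Otherwise $\kappa=1$, and $s'=0$ for any $j$ with $a_j=1$.
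- If $\ell=1$, then $P\subset\{F_1,G_1,G_2,G_3\}$ and $a_1\le b_1$. When every $b_i=1$ we have $\kappa=-1$ and $s=0$. When $P=\{F_1,G_1\}$ we have $\kappa=1$, and $s'=0$ for $j=1$. Otherwise $\kappa=0$, and $s=0$ for any $i$ with $b_i=0$.
- If $\ell=0$, then $P\subset\{F_1,F_2,F_3,G_2,G_3\}$, with $a_2\le b_2$ and $a_3\le b_3$. When $\kappa=0$ we have $s=0$. Otherwise $\kappa=1$ and, by symmetry, $a_3=b_3=0$. Take $i=3$ and any $j$ with $a_j=1$. Then $e_1\ne0$ and $s'=0$.

This covers all cases. □

Cutting a pointed polyhedral cone by a half-space creates new extreme rays only where two-dimensional faces cross the boundary. By Lemma 7.1, the cone $\mathcal H_{12}\cap\{f\le0\}$ is therefore generated by $\rho^*$ and points of $\mathcal S_{12}$.

Since $f(\rho^*)<0$, its two-dimensional faces through $\rho^*$ lie in two-dimensional faces of $\mathcal H_{12}$. We cut again by $f^*\le0$ and apply the reflection of Lemma 7.1. What remains is generated by points of $\mathcal S_{12}$, and the theorem follows. □

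## 8 Proof of Proposition 3.5

We first check that fractional exercise gains nothing within a model. Let $w_t\in[0,1]$ be adapted with $\sum_tw_t=n$. For fixed $u\in[0,1)$, exercise whenever $\lfloor u+w_1+\dots+w_t\rfloor$ increases. This is a policy with $n$ rights. Averaging over $u$ gives $\mathbb E\sum_tw_tZ_t\le V^n(Z)$.

Take an offsettable portfolio in any model, and let the counterparties exercise optimally. The offsetting response has zero total cash flow. By the bound just proved, its expected cash flow is at most the value of the portfolio. That value is therefore non-negative.

Conversely, suppose that a portfolio is not offsettable. Put the uniform probability on the finite set of joint exercise schedules of the counterparties, with the filtration generated by their decisions. The net deliveries $(q^X_t,q^Y_t)$ available to the trader form a compact convex set of adapted processes, which does not contain zero. By separation there are adapted $X,Y$ such that
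$$\mathbb E\sum_t(q^X_tX_t+q^Y_tY_t)<0$$
for every response. Let the trader exercise each long contract optimally in this model. Each counterparty collects, in expectation, at most the value of the contract held. The left side is then at least the value of the portfolio, so this value is negative.

Finally, the quotes that come from models form a closed convex cone, by Lemma 5.1. Any other set of quotes is separated from this cone by a portfolio that has negative cost and non-negative value in every model. This portfolio is offsettable, which proves the second assertion. □
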